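# An elementary proof of the Fritz John conditions for vector optimization over cones involving support functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main theorem of Suneja and Louhan, the Fritz John necessary conditions at a weak minimum of a finite-dimensional vector optimization problem over closed convex cones. The objective and the constraint are continuously differentiable maps plus support functions of compact convex sets, multiplied by fixed vectors of the cones. The proof uses only compactness and the first derivative test. It needs no separation theorem, theorem of the alternative or subdifferential sum rule. The ordering cone must have nonempty interior, but the constraint cone need not, and neither cone has to be pointed.

## 1. Introduction

In a vector optimization problem over cones, one convex cone compares the values of the objective and another describes the constraints. Conditions of Fritz John type are the usual starting point of the duality theory of such problems. Craven [1] obtained them for locally Lipschitz functions in terms of the Clarke subdifferential. Jiménez and Novo [2] derived them for directionally differentiable multiobjective programs from theorems of the alternative for linear and sublinear functions. Ivanov [14] treated differentiable problems over cones by Kakutani's fixed point theorem. For smooth scalar problems, Beltrami [4] and McShane [5] produced multipliers by minimizing a penalty function. Haeser and dos Santos [6] gave a simple proof of this kind for smooth conic constraints.

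Support functions provide a widely studied class of nondifferentiable problems. Schechter [10] placed them in the objective, and Husain *et al.* [7, 8] allowed them in the constraints of scalar and multiobjective programs as well. Gupta and Srivastava [11] obtained Kuhn–Tucker conditions for such multiobjective programs under constraint qualifications. Suneja and Louhan [13] studied the problem over cones. The result they single out as their main one is the Fritz John theorem [13, Theorem 3.4], on which their Kuhn–Tucker conditions and strong duality theorem rest. They deduce it from Craven's theorem by the calculus of Clarke subdifferentials.

In this paper we prove that theorem from first principles. Each support function is given its own copy of the variable and is moved into the definition of a fixed convex set. What remains is a smooth map, so a penalty argument yields a normal vector to the set. The four blocks of this vector are the two multipliers and scalar multiples of the two required subgradients.

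The individual devices are known. Penalization comes from [4, 5], and minimizing jointly over the variable and an auxiliary point of a set appears in Rockafellar and Wets [12, Chapter 6]. The small shift that makes a norm differentiable is taken from the proof of the extremal principle of Kruger and Mordukhovich (see [3, Section 2.1]). Trading a convex term for a convex set is standard in composite optimization (see [9]). Our contribution is to combine these devices so that the theorem of [13] requires no nonsmooth calculus. The sufficiency and duality theorems of [13] are not reproved here.

## 2. Notations and definitions

The norm is Euclidean. For a scalar function $\nabla$ denotes the gradient, and for a vector-valued function it denotes the Jacobian matrix. The positive dual of a convex cone $K\subseteq\mathbb R^m$ is

$$K^+=\{\lambda\in\mathbb R^m:\lambda^T\kappa\ge0\ \text{ for all }\kappa\in K\}.$$

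Since $K+\operatorname{int}K$ is an open subset of $K$, it is contained in $\operatorname{int}K$.

Let $C\subseteq\mathbb R^n$ be nonempty, compact and convex. Its support function $s(x|C)=\max_{z\in C}x^Tz$ is continuous, convex and positively homogeneous. Its subdifferential at $\bar x$ is

$$\partial s(\bar x|C)=\{z\in\mathbb R^n: z^T(u-\bar x)\le s(u|C)-s(\bar x|C)\ \text{ for all }u\in\mathbb R^n\}.$$

We recall the familiar formula

$$\partial s(\bar x|C)=\{z\in C:\bar x^Tz=s(\bar x|C)\}\ne\emptyset. \tag{2.1}$$

For completeness we verify it. The inclusion $\supseteq$ is immediate. If $z\in\partial s(\bar x|C)$, then $u=0$ and $u=2\bar x$ give $\bar x^Tz=s(\bar x|C)$, so $u^Tz\le s(u|C)$ for all $u$. Let $z_0$ be the point of $C$ nearest to $z$, and take $u=z-z_0$. Then $u^T(z'-z_0)\le0$ for all $z'\in C$, so $s(u|C)=u^Tz_0$. Hence $\|u\|^2\le0$ and $z\in C$.

## 3. Optimality conditions

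The problem studied in [13] is

$$\text{(NVP)}\qquad K\text{-Minimize }\ f(x)+s(x|C)k\qquad\text{subject to}\qquad -g(x)-s(x|D)q\in Q.$$

Here $f:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$ are continuously differentiable, and $C,D\subseteq\mathbb R^n$ are nonempty compact convex sets. The cones $K\subseteq\mathbb R^m$ and $Q\subseteq\mathbb R^p$ are closed and convex, and $k\in\operatorname{int}K$ and $q\in Q$ are fixed. We write $S_0$ for the feasible set.

**Remark 3.1.** In [13] it is also assumed that both cones are pointed and that $\operatorname{int}Q\neq\emptyset$. We do not need these assumptions.

**Definition 3.2.** A point $\bar x\in S_0$ is a *weak minimum* of (NVP) if no $x\in S_0$ satisfies

$$f(\bar x)+s(\bar x|C)k-f(x)-s(x|C)k\in\operatorname{int}K.$$

We now prove the *Fritz John type necessary optimality conditions* of [13, Theorem 3.4].

**Theorem 3.3.** *If $\bar x$ is a weak minimum of (NVP), then there are $\bar\lambda\in K^+$ and $\bar\mu\in Q^+$, not both zero, and $\bar z\in\partial s(\bar x|C)$, $\bar w\in\partial s(\bar x|D)$ satisfying*

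$$\nabla(\bar\lambda^Tf)(\bar x)+\bar z\,(\bar\lambda^Tk)+\nabla(\bar\mu^Tg)(\bar x)+\bar w\,(\bar\mu^Tq)=0, \tag{3.1}$$

$$(\bar\mu^Tg)(\bar x)+\bar x^T\bar w\,(\bar\mu^Tq)=0. \tag{3.2}$$

*Proof.* **Step 1: a smooth map and a convex set.** Let $c=f(\bar x)+s(\bar x|C)k$. In $\mathbb R^m\times\mathbb R^p\times\mathbb R^n\times\mathbb R^n$ define

$$h(x)=(f(x),g(x),x,x),\qquad e=(k,0,0,0),$$

$$M=\{(a,b,u,v):\ c-a-s(u|C)k\in K,\ \ -b-s(v|D)q\in Q\}.$$

The set $M$ is closed and contains $h(\bar x)$. It is convex because support functions are convex, $k\in K$ and $q\in Q$. Moreover,

$$h(x)+\varepsilon e\notin M\qquad\text{for all }x\in\mathbb R^n,\ \varepsilon>0. \tag{3.3}$$

Otherwise $x$ would be feasible with $c-f(x)-s(x|C)k\in\varepsilon k+K\subseteq\operatorname{int}K$, contrary to weak minimality.

**Step 2: a normal vector.** For $\varepsilon>0$, the continuous function

$$P_\varepsilon(x,y)=\|h(x)+\varepsilon e-y\|+\|x-\bar x\|^2$$

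has bounded sublevel sets, so it attains its minimum over $\mathbb R^n\times M$ at some $(x_\varepsilon,y_\varepsilon)$. This minimum is at most $P_\varepsilon(\bar x,h(\bar x))=\varepsilon\|k\|$. Hence $x_\varepsilon\to\bar x$ and $y_\varepsilon\to h(\bar x)$ as $\varepsilon\to0$.

By (3.3), the vector $h(x_\varepsilon)+\varepsilon e-y_\varepsilon$ is nonzero, so $P_\varepsilon$ is differentiable at $(x_\varepsilon,y_\varepsilon)$. Let $\ell_\varepsilon$ be this vector divided by its norm. At the minimum, the gradient in $x$ vanishes and the derivative along the segment from $y_\varepsilon$ to any $y\in M$ is nonnegative. That is,

$$\nabla h(x_\varepsilon)^T\ell_\varepsilon+2(x_\varepsilon-\bar x)=0,\qquad \ell_\varepsilon^T(y-y_\varepsilon)\le0\quad\text{for all }y\in M.$$

Along some sequence $\varepsilon\to0$, the vectors $\ell_\varepsilon$ converge to a unit vector $\ell=(\bar\lambda,\bar\mu,\xi,\eta)$. Since $\nabla h$ is continuous, we obtain

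$$\nabla(\bar\lambda^Tf)(\bar x)+\nabla(\bar\mu^Tg)(\bar x)+\xi+\eta=0, \tag{3.4}$$

$$\ell^T(y-h(\bar x))\le0\quad\text{for all }y\in M. \tag{3.5}$$

**Step 3: the four blocks of $\ell$.** Put $\alpha=\bar\lambda^Tk$, $\beta=\bar\mu^Tq$ and $r=-g(\bar x)-s(\bar x|D)q\in Q$. For any $\kappa\in K$, $\rho\in Q$ and $u,v\in\mathbb R^n$, the point

$$y=\big(c-s(u|C)k-\kappa,\ -s(v|D)q-\rho,\ u,\ v\big)$$

belongs to $M$. For this point (3.5) reads

$$\begin{aligned}\xi^T(u-\bar x)+\eta^T(v-\bar x)\le{}&\alpha\,[s(u|C)-s(\bar x|C)]+\beta\,[s(v|D)-s(\bar x|D)]\\&+\bar\lambda^T\kappa+\bar\mu^T(\rho-r).\end{aligned} \tag{3.6}$$

Start from $(\kappa,\rho,u,v)=(0,r,\bar x,\bar x)$, where every term vanishes, and change one variable at a time.

- Varying $\kappa$ gives $\bar\lambda\in K^+$, so $\alpha\ge0$.
- Taking $\rho\in r+Q$ gives $\bar\mu\in Q^+$, so $\beta\ge0$ and $\bar\mu^Tr\ge0$. Taking $\rho=0$ then gives $\bar\mu^Tr=0$.
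- Varying $u$ gives $\xi^T(u-\bar x)\le\alpha[s(u|C)-s(\bar x|C)]$ for all $u$. Thus $\xi=\alpha\bar z$ for some $\bar z\in\partial s(\bar x|C)$. Indeed, if $\alpha>0$ we take $\bar z=\xi/\alpha$, while if $\alpha=0$ then $\xi=0$ and any $\bar z\in\partial s(\bar x|C)$ will do.
- Varying $v$ gives, in the same way, $\eta=\beta\bar w$ for some $\bar w\in\partial s(\bar x|D)$.

Now (3.4) is (3.1). Since $s(\bar x|D)=\bar x^T\bar w$ by (2.1), the equation $\bar\mu^Tr=0$ is (3.2). Finally, $(\bar\lambda,\bar\mu)=0$ would force $\xi=\eta=0$, which is impossible because $\|\ell\|=1$. $\square$

**Remark 3.4.** The proof in [13] relies on a multiplier rule for general Lipschitz problems, Clarke's sum rule, and the agreement of the Clarke and convex subdifferentials. The classical alternative is to linearize $f$ and $g$, apply a theorem of the alternative, and then split a subgradient of $\alpha s(\cdot|C)+\beta s(\cdot|D)$ by a sum rule.

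In the proof above no splitting is needed, because the copies $u$ and $v$ keep $\xi$ and $\eta$ apart from the start. Also, minimizing over $y$ together with $x$ avoids the Moreau decomposition and the derivative of the squared distance to a cone, which are used in the smooth case in [6].

The same argument handles any finite number of support functions.

**Theorem 3.5.** *Let $f,g,K,Q$ be as in (NVP), so that in particular $\operatorname{int}K\ne\emptyset$. For $1\le i\le I$ and $1\le j\le J$, let $C_i,D_j\subseteq\mathbb R^n$ be nonempty compact convex sets, and let $k^i\in K$ and $q^j\in Q$. Suppose that $\bar x$ is a weak minimum of*

$$K\text{-Minimize }\ f(x)+\sum_i s(x|C_i)k^i\qquad\text{subject to}\qquad -g(x)-\sum_j s(x|D_j)q^j\in Q.$$

*Then there are $\bar\lambda\in K^+$ and $\bar\mu\in Q^+$, not both zero, and $\bar z^i\in\partial s(\bar x|C_i)$, $\bar w^j\in\partial s(\bar x|D_j)$ satisfying*

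$$\nabla(\bar\lambda^Tf)(\bar x)+\sum_i\bar z^i(\bar\lambda^Tk^i)+\nabla(\bar\mu^Tg)(\bar x)+\sum_j\bar w^j(\bar\mu^Tq^j)=0,$$

$$(\bar\mu^Tg)(\bar x)+\sum_j\bar x^T\bar w^j(\bar\mu^Tq^j)=0.$$

*Proof.* Let $c$ be the objective value at $\bar x$. Take $h(x)=(f(x),g(x),x,\dots,x)$ with $I+J$ copies of $x$, and $e=(k,0,\dots,0)$ with any $k\in\operatorname{int}K$. Let $M$ consist of the points $(a,b,u^1,\dots,u^I,v^1,\dots,v^J)$ such that

$$c-a-\sum_i s(u^i|C_i)k^i\in K,\qquad -b-\sum_j s(v^j|D_j)q^j\in Q.$$

Steps 1 and 2 apply unchanged and give a unit vector $(\bar\lambda,\bar\mu,\xi^1,\dots,\xi^I,\eta^1,\dots,\eta^J)$. Inequality (3.6) holds with $r=-g(\bar x)-\sum_j s(\bar x|D_j)q^j$ and with one pair of terms for each $u^i$ and each $v^j$. Changing one variable at a time yields $\bar\lambda\in K^+$, $\bar\mu\in Q^+$, $\bar\mu^Tr=0$, $\xi^i=(\bar\lambda^Tk^i)\bar z^i$ and $\eta^j=(\bar\mu^Tq^j)\bar w^j$, with $\bar z^i$ and $\bar w^j$ in the stated subdifferentials. The conclusion follows as before. $\square$

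## 4. Special cases

We record two cases that fall outside the hypotheses of [13, Theorem 3.4].

1. *Equality constraints.* Add to (NVP) the constraint $\varphi(x)=0$, where $\varphi:\mathbb R^n\to\mathbb R^l$ is continuously differentiable. Apply Theorem 3.3 with $(g,\varphi)$, $Q\times\{0\}$ and $(q,0)$ in place of $g$, $Q$ and $q$. This gives a further multiplier $\bar\nu\in\mathbb R^l$, and the nontriviality condition becomes $(\bar\lambda,\bar\mu,\bar\nu)\ne0$. The term $\nabla(\bar\nu^T\varphi)(\bar x)$ is added to the left side of (3.1), and (3.2) is unchanged.

2. *A different set in each component.* In Theorem 3.5 take $K=\mathbb R^m_+$ and $Q=\mathbb R^p_+$, and let the $k^i$ and $q^j$ be the standard basis vectors. The objectives are then $f_i(x)+s(x|C_i)$ and the constraints are $g_j(x)+s(x|D_j)\le0$. These are the problems of Husain *et al.* [7, 8]. They are recovered in [13, Remark 3.1] under the restriction that all the $C_i$ coincide and all the $D_j$ coincide, which is not needed here.

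## 5. Conclusions

The Fritz John theorem of Suneja and Louhan follows from minimizing one penalty function, once the support functions have been absorbed into a convex set. Membership of the multipliers in the dual cones, complementary slackness and both subgradient inclusions all come from the single inequality (3.6). For continuously differentiable $f$ and $g$ in finite dimensions, the argument also covers closed convex constraint cones with empty interior and finitely many support functions.
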